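# Explicit model predictive control: Short paths and small graphs under Gaussian perturbation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Explicit MPC; Multi-parametric programming; Connected graph; Smoothed analysis

## Abstract

The optimal active sets of a convex multi-parametric quadratic programming (mp-QP) problem form a connected graph, which can be exponentially large even for one parameter. We make the connected-graph theorem quantitative in the setting of smoothed analysis. Take any normalized problem with $n$ variables and $m$ constraints, keep its Hessian fixed, and add independent Gaussian noise of standard deviation $\sigma\le1$ to all other coefficients. Then the graph over any fixed convex parameter set of dimension $d\ge1$ has at most $C^d(m+n)^{3d+6}\sigma^{-2d-1}\log(e/\sigma)$ nodes in expectation, where $C$ is an absolute constant. In particular, the connecting path between two prescribed parameter values has polynomial expected length, however many parameters there are. The Hessian may be singular, and no bound on optimizers, multipliers or condition numbers is assumed.

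## 1. Introduction

In explicit model predictive control (MPC), the optimization problem of the controller is solved offline for all states at once (Bemporad, Morari, Dua, & Pistikopoulos, 2002). For linear systems with quadratic cost, this amounts to finding the optimal active sets of a multi-parametric quadratic programming (mp-QP) problem.

Oberdieck, Diangelakis, and Pistikopoulos (2017) showed that these sets form a connected graph, as Gal and Nedoma (1972) had done for multi-parametric linear programming (mp-LP). Columbano, Fukuda, and Jones (2008) treated complementarity problems with sufficient matrices. Degenerate mp-QP problems were addressed by Ahmadi-Moshkenani, Johansen, and Olaru (2018) and by Arnström and Axehill (2024). These theorems guarantee that a connecting path exists, but give no polynomial bound on its length or on the size of the graph. Indeed, a single line of parameters can cross exponentially many critical regions (Gärtner, Jaggi, & Maria, 2012; Murty, 1980).

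Smoothed analysis asks whether such examples survive a small perturbation of the data. For linear programs with one parameter in the objective, the shadow bound of Spielman and Teng (2004) shows that they do not. This bound has since been sharpened considerably (Bach & Huiberts, 2025; Dadush & Huiberts, 2020). For quadratic problems, the closest result known to us is the smoothed bound of Li and Singer (2018) for the regularization path of the Lasso. Each of these results concerns a single parameter and a special class of problems.

In this paper we prove a smoothed bound for general convex mp-QP problems. Any number of parameters may enter the objective and the constraints simultaneously. The path in the connected-graph theorem then has polynomial expected length, and for a fixed number of parameters the whole graph has polynomial expected size. The main difficulty is that optimizers and multipliers are heavy-tailed, while the Hessian may be arbitrarily ill-conditioned. We overcome it by bounding the contribution of each order of magnitude of the optimizer, and then showing that only polynomially many orders of magnitude matter.

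### 1.1. Nomenclature

We write $[m]=\{1,\dots,m\}$ and $s=m+n$, where $m,n\ge1$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the cardinality of a set. The $j$th row of $A$ is $A_j$, and $A_\alpha$ consists of the rows indexed by $\alpha$. The submatrix of $F$ with rows $\gamma$ and columns $T$ is $F_{\gamma T}$, and $H_{\cdot T}$ consists of the columns of $H$ indexed by $T$. The matrix $E_K$ consists of the rows of the $n\times n$ identity matrix indexed by $K$, and $[B;B']$ denotes vertical stacking.

## 2. Theoretical background

### 2.1. Multi-parametric quadratic programming

After elimination of the states, a linear MPC problem takes the form

$$\min_{x\in\mathbb R^n}\ \tfrac12x^TQx+(H\theta+c)^Tx\quad\text{s.t.}\quad Ax\le b+F\theta, \tag{1}$$

with $A\in\mathbb R^{m\times n}$ and $\theta\in\Theta\subseteq\mathbb R^q$. We allow any symmetric $Q\succeq0$, so that mp-LP problems are included. A point $x$ is optimal if and only if there is a $\lambda$ with

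$$Qx+A^T\lambda+H\theta+c=0,\qquad w:=b+F\theta-Ax\ge0,\qquad\lambda\ge0,\qquad\lambda^Tw=0. \tag{2}$$

**Definition 1** (*Bases and critical regions*). An active set $\alpha\subseteq[m]$ is a *basis* if $A_\alpha$ has independent rows and $\ker Q\cap\ker A_\alpha=\{0\}$. In that case the first equation in (2), together with $w_\alpha=0$ and $\lambda_j=0$ for $j\notin\alpha$, determines $(x,\lambda)$. Put $\ell^\alpha_j=\lambda_j$ for $j\in\alpha$ and $\ell^\alpha_j=w_j$ otherwise. The *critical region* of $\alpha$ is $CR_\alpha=\{\theta:\ell^\alpha\ge0\}$.

For $Q\succ0$, the bases are exactly the active sets that satisfy the linear independence constraint qualification.

The vector $\ell^\alpha$ is a linear function of $y=(H\theta+c,\ b+F\theta)$. Viewed on all of $\mathbb R^{n+m}$, this function is **onto** $\mathbb R^m$: any prescribed multipliers and slacks are obtained from $x=0$ and $y=(-A^T\lambda,w)$.

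### 2.2. The connected-graph theorem

**Definition 2** (*mp-QP graph*). The nodes of $G(\Theta)$ are the bases whose critical regions meet $\Theta$, and $N(\Theta)$ is their number. Two nodes are adjacent if their regions share a point of $\Theta$ and they differ by adding, dropping or exchanging one constraint.

The following statement is essentially known. We include a proof, using the classical device of a generic segment, in order to cover singular $Q$ and degenerate data in one formulation.

**Theorem 3** (*Connected graph; cf. Arnström & Axehill, 2024; Columbano et al., 2008; Oberdieck et al., 2017*). *If $\Theta$ is convex and $G(\Theta)$ has a node, then $G(\Theta)$ is connected, and its regions cover all $\theta\in\Theta$ for which (1) has a solution.*

**Proof.** Regard $y\in\mathbb R^{n+m}$ as free, and let $\mathcal C_\alpha=\{y:\ell^\alpha(y)\ge0\}$. A feasible convex quadratic program attains its minimum if it is bounded below (Frank & Wolfe, 1956). By weak duality, it is therefore solvable exactly when the constraints are feasible and the first equation in (2) has a solution with $\lambda\ge0$. Hence the solvable $y$ form a convex set.

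Let $y$ be solvable. Since a basis exists, $\ker Q\cap\ker A=\{0\}$. The optimal set thus contains no line and has an extreme point $x$. Let $\beta$ be its set of tight constraints. If $Qv=0$ and $A_\beta v=0$, then $x\pm\varepsilon v$ are optimal for small $\varepsilon$, so $v=0$. Choose a multiplier supported on independent rows, and extend its support to a maximal independent set $\alpha\subseteq\beta$. Then $\alpha$ is a basis and $y\in\mathcal C_\alpha$.

Next let $y\in\mathcal C_\alpha\cap\mathcal C_{\alpha'}$ with $\alpha\ne\alpha'$, and suppose that $\ell^\alpha(y)$ and $\ell^{\alpha'}(y)$ each have at most one zero entry. The two solutions of (2) satisfy

$$0\le(x-x')^TQ(x-x')=-\lambda^Tw'-\lambda'^Tw\le0 .$$

Hence $\ell_j^\alpha\ell_j^{\alpha'}=0$ on the symmetric difference of $\alpha$ and $\alpha'$, which therefore has at most two elements. If $\alpha=\alpha'\cup\{i,j\}$ with two new elements, then $Qx=Qx'$ and the independence of the rows of $A_\alpha$ give $\lambda=\lambda'$. Thus $\lambda_i=\lambda_j=0$, which is excluded. So $\alpha$ and $\alpha'$ differ by one addition, removal or exchange.

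Finally, take two nodes $\alpha,\alpha'$, points of $\Theta$ in their regions, and the corresponding vectors $y,y'$. Approximate $y$ and $y'$ by interior points of $\mathcal C_\alpha$ and $\mathcal C_{\alpha'}$ whose connecting segment avoids all the codimension-two subspaces $\{\ell^\beta_i=\ell^\beta_j=0\}$, $i\neq j$. The cones cover such a segment by finitely many closed intervals. This yields a sequence of distinct bases from $\alpha$ to $\alpha'$ in which consecutive cones meet on the segment. Some sequence occurs for infinitely many of the approximations. Since the cones are closed, it is a path in $G(\Theta)$. ∎

### 2.3. The smoothed model

**Definition 4** (*Smoothed problem; after Spielman & Teng, 2004*). Let $0<\sigma\le1$. Problem (1) is *$\sigma$-smoothed* if:

- $Q\succeq0$ is deterministic, with spectral norm at most one;
- the entries of $A$, $[H\ c]$ and $[F\ b]$ are independent Gaussian variables of variance $\sigma^2$;
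- each row of the mean of each of these three matrices has norm at most one.

The means are otherwise arbitrary. Any problem meets the norm conditions after scaling its objective and its constraints.

## 3. A quantitative connected-graph theorem

**Theorem 5** (*Size of the graph*). *There is an absolute constant $C$ such that, for every $\sigma$-smoothed problem and every deterministic convex set $\Theta\subseteq\mathbb R^q$ of dimension $d\ge1$,*

$$\mathbb E\,N(\Theta)\le C^d\,(m+n)^{3d+6}\,\sigma^{-2d-1}\log(e/\sigma). \tag{3}$$

The set $\Theta$ may be unbounded, and it may contain parameters for which (1) has no solution.

**Corollary 6** (*Short paths*). *Fix distinct $\theta_1,\theta_2\in\mathbb R^q$ and consider a $\sigma$-smoothed problem. Let $L$ be the largest distance in $G([\theta_1,\theta_2])$ between a basis optimal at $\theta_1$ and a basis optimal at $\theta_2$, with $L=0$ if there is no such pair. Then, for every $q$,*

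$$\mathbb E\,L\le C(m+n)^9\sigma^{-3}\log(e/\sigma).$$

**Proof.** Theorem 3 gives $L\le N([\theta_1,\theta_2])$. Apply Theorem 5 with $d=1$. ∎

**Remark 7.** The degree of the polynomial in (3) must grow linearly with $d$. This follows from the sign-invariance argument familiar from average-case analyses of the simplex method. Let $Q$ be the identity, let all means vanish, and let $m\le n$ and $\Theta=\mathbb R^d$. Almost surely all $2^m$ active sets are bases. For each of them, the hyperplanes $\ell^\alpha_j=0$ are in general position by Lemma 8 below, so they cut $\mathbb R^d$ into $\sum_{i\le d}\binom mi$ cells. Negating the data of constraint $j$ preserves the distribution and negates $\ell_j^\alpha$ alone. Each basis is thus a node with probability $2^{-m}\sum_{i\le d}\binom mi$, and $\mathbb E\,N(\Theta)=\sum_{i\le d}\binom mi$.

The remainder of this section proves Theorem 5.

### 3.1. From nodes to corners

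Each $\ell^\alpha$ is linear in $u=(\theta,1)$. The vectors $u$ with $\theta\in\Theta$ span a subspace of dimension $d+1$. Multiplying $[H\ c]$ and $[F\ b]$ by an orthonormal basis of this subspace preserves Definition 4. We may therefore assume $q=d$ and bound

$$\widehat N=\#\{\text{bases }\alpha:\ \ell^\alpha(u)\ge0\text{ for some }u\in\mathbb R^{d+1}\setminus\{0\}\}.$$

If $m\le d$, then $\widehat N\le2^d$. So we assume $m>d$.

**Lemma 8** (*General position*). *Almost surely, for every basis $\alpha$, all square submatrices of the $m\times(d+1)$ coefficient matrix of $u\mapsto\ell^\alpha(u)$ are nonsingular.*

**Proof.** Given $A$, the columns of this matrix are images of independent nondegenerate Gaussian vectors under a surjective linear map. The matrix therefore has a density. ∎

At any $u\ne0$, at most $d$ of the forms $\ell^\alpha_j$ vanish, and those that do are independent. So every basis counted by $\widehat N$ has a point with $\ell^\alpha(u)>0$. This persists if $Q$ is replaced by $(1-\varepsilon)Q+\varepsilon\,\mathrm{Id}$ for small $\varepsilon>0$. Since (3) does not involve $Q$, Fatou's lemma shows that **it suffices to treat $Q\succ0$**. We assume this for the rest of the section.

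Let $\gamma,D\subseteq[m]$ be disjoint, with $|\gamma|\le n$ and $|D|=d$. There are at most $3^m$ such pairs. From now on $\lambda\in\mathbb R^\gamma$. Consider the square system

$$\Psi\begin{pmatrix}x\\ \lambda\\ \theta\end{pmatrix}=\begin{pmatrix}-c\\ b_\gamma\\ b_D\end{pmatrix},\qquad \Psi=\begin{pmatrix}Q&A_\gamma^T&H\\ A_\gamma&0&-F_\gamma\\ A_D&0&-F_D\end{pmatrix}. \tag{4}$$

Almost surely $\gamma$ is a basis. Eliminating $(x,\lambda)$ then leaves the equations $\ell^\gamma_j(\theta,1)=0$, $j\in D$, so $\Psi$ is nonsingular by Lemma 8. We call $(\gamma,D)$ a *corner* if the solution of (4) satisfies

$$\theta\in[-1,1]^d,\qquad\lambda>0,\qquad A_jx<b_j+F_j\theta\quad(j\notin\gamma\cup D).$$

Let $Z$ be the number of corners.

**Lemma 9** (*Reduction to corners*). *We have $\mathbb E\widehat N\le2^{d+1}(d+1)\sup\mathbb EZ$, where the supremum is over the means allowed in Definition 4.*

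**Proof.** For a basis $\alpha$ counted by $\widehat N$, the cone $\{u:\ell^\alpha(u)\ge0\}$ is nonzero, and it is pointed because $m>d$. On any of its extreme rays exactly $d$ forms vanish. Fix one such ray, let $D$ index these forms, and put $\gamma=\alpha\setminus D$. A given pair $(\gamma,D)$ arises from at most $2^d$ bases.

Normalize a point of the ray by $\|u\|_\infty=1$. One of $2(d+1)$ signed coordinate permutations brings it to the form $(\theta,1)$, and in these coordinates $(\gamma,D)$ is a corner. Each such permutation preserves Definition 4. ∎

### 3.2. Corners of a given magnitude

Put

$$\rho=\sqrt{1+|x|^2},\qquad\chi=1+|\lambda|/\rho,\qquad\eta=4\sqrt s,\qquad\Lambda=25\,d\,mn\,\eta/\sigma .$$

Throughout this subsection we condition on $H$ and $F$, and assume that all their columns have norm at most $\eta$. Fix $r\ge1$, and let $Z_r$ be the number of corners with $r\le\rho<2r$.

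**Proposition 10** (*One order of magnitude*). *Under these assumptions, $\mathbb E[Z_r\mid H,F]\le\Lambda\,(40s^3/\sigma^2)^d$.*

The proof starts from an elementary case of the Kac–Rice formula. Let $\varphi_i$ and $\psi_j$ be the densities of $c_i$ and $b_j$, and set

$$\omega=\prod_{i=1}^n\varphi_i\big(-(Qx+A_\gamma^T\lambda+H\theta)_i\big)\ \prod_{j\in\gamma}\psi_j(A_jx-F_j\theta)\prod_{j\notin\gamma\cup D}\int_{A_jx-F_j\theta}^\infty\psi_j .$$

For fixed $D$ and $\theta$, and a nonnegative function $g$ of $(\gamma,x,\lambda,A)$, define

$$\langle g\rangle=\sum_\gamma\int_{r\le\rho<2r}\int_{\lambda>0}\mathbb E_A[g\,\omega]\,d\lambda\,dx .$$

For fixed $A$, system (4) is a linear change of variables between $(c,b_\gamma,b_D)$ and $(x,\lambda,\theta)$. Hence

$$\mathbb E[Z_r\mid H,F]=\sum_D\int_{[-1,1]^d}\Big\langle|\det\Psi|\prod_{j\in D}\psi_j(A_jx-F_j\theta)\Big\rangle\,d\theta. \tag{5}$$

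To estimate the determinant, let $B$ be a $k\times n$ matrix. Let $\mu(B)$ be $\sqrt{\det Q}$ times the vector of $k\times k$ minors of $BQ^{-1/2}$, with $\mu(B)=0$ if $k>n$. The map $\mu$ is multilinear and alternating in the rows. By the Cauchy–Binet formula,

$$\mu(B_1)^T\mu(B_2)=\det Q\,\det(B_1Q^{-1}B_2^T),\qquad\Delta(B):=|\mu(B)|^2=\left|\det\begin{pmatrix}Q&B^T\\B&0\end{pmatrix}\right|. \tag{6}$$

We abbreviate $\Delta_K=\Delta([A_\gamma;E_K])$.

**Lemma 11** (*Replacing a fixed row by a random row*). *Fix $\gamma$, $x$, $\lambda$, an index $i\in[n]$ and a unit vector $f\in\mathbb R^\gamma$. Suppose each row of $B$ is either constant or of the form $v^TA_\gamma$ with a fixed $v\perp f$. Then*

$$\mathbb E_A\big[\Delta([B;E_{\{i\}}])\,\omega\big]\le\frac{1+x_i^2+(f^T\lambda)^2}{\sigma^2}\ \mathbb E_A\big[\Delta([B;f^TA_\gamma])\,\omega\big].$$

**Proof.** Consider a line $A_\gamma+tfE_{\{i\}}$, $t\in\mathbb R$. Along it $B$ is constant, while $A_\gamma$, $A_\gamma x$ and $A_\gamma^T\lambda$ move with Euclidean speeds $1$, $|x_i|$ and $|f^T\lambda|$. So the product of $\omega$ and the density of $A$ is proportional to a Gaussian density in $t$, with variance

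$$\tau^2=\frac{\sigma^2}{1+x_i^2+(f^T\lambda)^2}.$$

On the same line, $\mu([B;f^TA_\gamma])$ has the form $\mu_0+t\mu_1$ with $\mu_1=\mu([B;E_{\{i\}}])$. The mean of $|\mu_0+t\mu_1|^2$ is at least $\tau^2|\mu_1|^2$. Now integrate over all parallel lines. ∎

The next lemma controls the multipliers. It exploits convexity with respect to a single constraint, an idea also used by Dunagan, Spielman, and Teng (2011) for condition numbers.

**Lemma 12** (*First moment of the multipliers*). *For every $K\subseteq[n]$, $\ \langle\chi\Delta_K\rangle\le\Lambda(2r/\sigma)^{|K|}$.*

**Proof.** Let $K'=[n]\setminus K$. Bound each factor $\varphi_i$ with $i\in K$ by $1/(\sqrt{2\pi}\sigma)$, and fix $x_K\in[-2r,2r]^K$. Since $4/\sqrt{2\pi}<2$, it suffices to bound the remaining sum of integrals by $\Lambda$.

With $c'=(c+H\theta)_{K'}$, consider the auxiliary problem

$$V=\min_{x_{K'}}\Big\{\tfrac12x^TQx+c'^Tx_{K'}\ :\ A_jx\le b_j+F_j\theta\ \text{ for } j\notin D\Big\},$$

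where $V=+\infty$ if it is infeasible. By (6), the affine map $(x_{K'},\lambda)\mapsto(c_{K'},b_\gamma)$ appearing in $\omega$ has absolute determinant $\Delta_K$. Terms with $\Delta_K=0$ contribute nothing, and in the others we change variables back.

The term for $\gamma$ then becomes the expectation of $\chi$ on the following event: $\Delta_K>0$, the auxiliary optimizer has tight set exactly $\gamma$ and positive multipliers, and $r\le\rho<2r$. The optimizer is unique, so these events are disjoint. Let $\mathcal E$ be their union. We must show that $\mathbb E[\chi\mathbf 1_{\mathcal E}]\le\Lambda$.

Extend $\lambda$ by zeros. On $\mathcal E$ the tight set is locally constant, and $V$ is differentiable with

$$\partial V/\partial A_{ji}=\lambda_jx_i,\qquad\partial V/\partial b_j=-\lambda_j .$$

On $\mathcal E$ we also have $|V|<v:=2r^2(1+|c'|)$, and $v$ is independent of $(A,b)$.

Fix all data except $(A_j,b_j)$. Then $V>t$ holds if and only if constraint $j$ is violated by every point that satisfies the other constraints and has objective value at most $t$. This is a convex condition on $(A_j,b_j)$. As a function of any one entry of $(A_j,b_j)$, the truncation of $V$ to $[-v,v]$ is therefore unimodal, and its total variation is at most $4v$. The density of that entry is at most $1/(\sqrt{2\pi}\sigma)$. Consequently,

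$$\mathbb E[\lambda_j|x_i|\mathbf 1_{\mathcal E}]\le\frac{2\,\mathbb Ev}{\sigma},\qquad\mathbb E[\lambda_j\mathbf 1_{\mathcal E}]\le\frac{2\,\mathbb Ev}{\sigma}.$$

From $\mathbb E|c|\le2\sqrt n\le\eta$ and $|H\theta|\le d\eta$ we get $\mathbb Ev\le6d\eta r^2$. On $\mathcal E$,

$$\frac{|\lambda|}{\rho}\le\frac{|\lambda|\rho}{r^2}\le\frac1{r^2}\sum_j\lambda_j\Big(1+\sum_i|x_i|\Big).$$

Thus $\mathbb E[\chi\mathbf 1_{\mathcal E}]\le1+12\,m(n+1)d\eta/\sigma\le\Lambda$. ∎

For $I\subseteq[n]$ and $T\subseteq[d]$ with $|I|=|T|=k$, define

$$\Psi_{I,T}=\begin{pmatrix}Q&A_\gamma^T&H_{\cdot T}\\A_\gamma&0&-F_{\gamma T}\\E_I&0&0\end{pmatrix}.$$

Lemma 12 supplies only a first moment of $\lambda$. This suffices for every $k$, because all but one of the directions used below can be chosen orthogonal to $\lambda$.

**Lemma 13** (*Mixed determinants*). *We have $\langle|\det\Psi_{I,T}|\rangle\le\Lambda\,(4\eta\sqrt n\,r/\sigma)^k$.*

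**Proof.** Put $B=[A_\gamma;E_I]$. Taking the Schur complement of $Q$ gives

$$|\det\Psi_{I,T}|=\det Q\ \Big|\det\Big(BQ^{-1}A_\gamma^T\ \ \Big|\ \ BQ^{-1}H_{\cdot T}+[F_{\gamma T};0]\Big)\Big|.$$

Expand the last $k$ columns multilinearly. There is one term for each set $S\subseteq T$ of columns taken from $F$. Write $p=|S|$ and $l=k-p$. The term vanishes unless the columns of $F_{\gamma S}$ are independent, and we retain only those $\gamma$ for which they are.

Choose an orthonormal basis $f_1,\dots,f_p$ of their span with $f_2,\dots,f_p\perp\lambda$. Let the columns of $U$ be an orthonormal basis of the orthogonal complement of this span in $\mathbb R^\gamma$. These choices do not depend on $A$. Set

$$B_1=[U^TA_\gamma;E_I],\qquad B_2=[A_\gamma;(H_{\cdot,T\setminus S})^T].$$

Express the first $|\gamma|$ rows of the term in the basis $(f_1,\dots,f_p,U)$. The determinant then factors into a $p\times p$ determinant, of modulus at most $\eta^p$ by Hadamard's inequality, and $\det(B_1Q^{-1}B_2^T)$. By (6), the term has modulus at most $\eta^p\sqrt{\Delta(B_1)\Delta(B_2)}$.

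For $B_2$, multilinearity gives

$$\mu(B_2)=\sum_{|K|=l}\det(H_{K,T\setminus S})\,\mu([A_\gamma;E_K]).$$

The squares of the coefficients sum to at most $\eta^{2l}$, by Cauchy–Binet and Hadamard. Hence $\Delta(B_2)\le\eta^{2l}\sum_{|K|=l}\Delta_K$, and Lemma 12 gives

$$\langle\chi\Delta(B_2)\rangle\le\eta^{2l}n^l\Lambda(2r/\sigma)^l. \tag{7}$$

For $B_1$, use Lemma 11 to replace the first $p$ rows of $E_I$, one at a time, by $f_1^TA_\gamma,\dots,f_p^TA_\gamma$. The first replacement costs a factor of at most $\rho^2\chi^2/\sigma^2$, and each later one costs at most $\rho^2/\sigma^2$. The resulting matrix is an orthogonal row transformation of $[A_\gamma;E_K]$, where $K$ consists of the last $l$ elements of $I$. Therefore

$$\langle\Delta(B_1)/\chi\rangle\le(2r/\sigma)^{2p}\langle\chi\Delta_K\rangle\le\Lambda(2r/\sigma)^{2p+l}. \tag{8}$$

This also holds for $p=0$, since $\chi\ge1$.

By (7), (8) and the Cauchy–Schwarz inequality, each of the $2^k$ terms contributes at most $\Lambda\eta^kn^{l/2}(2r/\sigma)^k$. ∎

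**Proof of Proposition 10.** We first integrate over the rows $A_j$, $j\in D$, which do not occur in $\omega$. The variable $g_j=b_j+F_j\theta-A_jx$ is Gaussian with standard deviation $\sigma\rho$. Let $t=|\mathbb Eg_j|/(\sigma\rho)$. Given $g_j=0$, the entry $A_{ji}$ has mean of modulus at most $1+\sigma t$ and variance at most $\sigma^2$. Hence

$$\mathbb E_{A_j}\big[|A_{ji}|\,\psi_j(A_jx-F_j\theta)\big]\le\frac{(2+t)e^{-t^2/2}}{\sqrt{2\pi}\,\sigma\rho}\le\frac1{\sigma r}.$$

With an entry of $F_j$ in place of $A_{ji}$, the expectation is at most $\eta/(\sigma r)$.

Expand the last $d$ rows of $\Psi$ in unit vectors. Each determinant $\pm\det\Psi_{I,T}$ occurs $d!$ times, with a coefficient made of $k$ entries of $A_D$ and $d-k$ entries of $F_D$, one from each row. These rows are independent. By (5) and Lemma 13,

$$\begin{aligned}\mathbb E[Z_r\mid H,F]&\le\binom md\,2^d\,\frac{d!}{(\sigma r)^d}\sum_{k=0}^d\binom dk n^k\eta^{d-k}\,\Lambda\Big(\frac{4\eta\sqrt n\,r}{\sigma}\Big)^k\\&\le\Lambda\Big(\frac{2m\eta}\sigma\Big)^d\Big(\frac1r+\frac{4n^{3/2}}\sigma\Big)^d\le\Lambda\Big(\frac{40s^3}{\sigma^2}\Big)^d.\qquad\blacksquare\end{aligned}$$

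### 3.3. The number of relevant magnitudes

Small eigenvalues of $Q$ can make $\rho$ arbitrarily large, so a uniform cutoff in $r$ is not available. We show instead that $\log\rho$ concentrates near one of $n+1$ values. The tool is an elementary estimate in the spirit of Carbery and Wright (2001).

**Lemma 14** (*Magnitude of a polynomial*). *Let $P\ne0$ be a polynomial in $M\ge1$ variables of degree at most $\delta$, where $\delta\ge1$. Let $\|P\|$ be the sum of the moduli of its coefficients. Let $Y$ have independent Gaussian entries with variance $\sigma^2\le1$ and means in $[-1,1]$. For $0<\varepsilon<1$ put $t=3\delta^2(M+1)^\delta/(\sigma\varepsilon)$. Then, with probability at least $1-\varepsilon$,*

$$\big|\log|P(Y)|-\log\|P\|\big|\le4\delta\log t .$$

**Proof.** By Markov's inequality, $\|Y\|_\infty\le t$ except with probability at most $2M/t$. In that case $|P(Y)|\le t^\delta\|P\|$.

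For each multi-index $\nu$ of order between $1$ and $\delta$, choose $i$ with $\nu_i>0$, and let $\nu'$ be $\nu$ with that entry lowered by one. We require

$$|\partial^\nu P(Y)|\le t\,|\partial^{\nu'}P(Y)|.$$

For a univariate polynomial $h$ of degree at most $\delta$, the inequality $|h'|>t|h|$ can hold only if $h$ is nonconstant, and only within distance $\delta/t$ of a complex root. Conditioning on all variables but $Y_i$, we see that each requirement fails with probability at most $\delta^2/(\sigma t)$. There are at most $(M+1)^\delta$ requirements, so the total failure probability, including $2M/t$, is at most $\varepsilon$.

If nothing fails, then $|\partial^\nu P(Y)|\le t^\delta|P(Y)|$ for all $\nu$. Taylor expansion of $P$ about $Y$ gives

$$\|P\|\le(M+1)^\delta(1+t)^\delta t^\delta|P(Y)|\le t^{4\delta}|P(Y)|.\qquad\blacksquare$$

**Proof of Theorem 5.** For each pair $(\gamma,D)$, Cramer's rule applied to (4) gives $\rho^2=P(Y)/R(Y)$, where $R=(\det\Psi)^2$ and $Y$ lists the random entries of (4). Both polynomials are nonzero. They have degree at most $4s$ and at most $s^2$ variables.

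As polynomials in the entries of (4), $P$ and $R$ depend only on $Q$, $d$ and $|\gamma|$. The particular sets $\gamma$ and $D$ only determine which variables are substituted. Thus $\frac12\log(\|P\|/\|R\|)$ takes at most $n+1$ values over all pairs.

Apply Lemma 14 to $P$ and $R$ with $\varepsilon=3^{-m}$. Except with probability $2\cdot3^{-m}$, the number $\log\rho$ for a given pair lies within $O(s^2\log(s/\sigma))$ of one of these values. Hence there is a deterministic set $\mathcal R\subseteq\{1,2,4,\dots\}$ with

$$|\mathcal R|=O\big(s^3\log(s/\sigma)\big)$$

such that the expected number of pairs with $\rho\notin\bigcup_{r\in\mathcal R}[r,2r)$ is at most $2$. The implied constants are absolute.

By Gaussian concentration, a given column of $H$ or $F$ has norm above $\eta$ with probability at most $e^{-2s}$. The event that some column does so contributes at most $2d\,e^{-2s}3^m\le1$ to $\mathbb EZ$. Proposition 10 now yields

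$$\mathbb EZ\le3+|\mathcal R|\,\Lambda\,(40s^3/\sigma^2)^d .$$

Finally, $\Lambda\le100\,d\,s^{5/2}/\sigma$ and $\log(s/\sigma)\le\sqrt s\,\log(e/\sigma)$. Together with Lemma 9, this proves (3). ∎

## 4. Consequences for the connected-graph approach

Let $\Theta$ be a fixed polyhedron of dimension $d\ge1$, and fix $\theta_0\in\Theta$. Consider the following breadth-first form of the search of Oberdieck et al. (2017) and Arnström and Axehill (2024).

1. Start from a basis that is optimal at $\theta_0$. If there is none, stop.
2. In each round, form all untested sets obtained from a newly found node by adding, dropping or exchanging one constraint.
3. Keep those that are bases and satisfy $CR_\alpha\cap\Theta\ne\emptyset$. This takes at most one linear feasibility problem per set.

**Corollary 15** (*Work and depth*). *Consider a $\sigma$-smoothed problem, and let $\mathcal S$ be the event that a starting basis exists. On $\mathcal S$ the search finds every node of $G(\Theta)$. Moreover:*

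*(a) The expected number of feasibility problems is at most $m(n+1)$ times the right-hand side of (3).*

*(b) Let $\pi$ be a fixed probability measure on $\Theta$. Let $W_k$ be the set of parameters in $\Theta$ that are solvable but not yet covered after $k\ge1$ rounds. Then, for every $d$,*

$$\mathbb E\big[\mathbf 1_{\mathcal S}\,\pi(W_k)\big]\le\frac{C(m+n)^9\log(e/\sigma)}{\sigma^3\,k}.$$

**Proof.** Completeness is Theorem 3. Each node generates at most $m+mn$ sets, which gives (a). If $\mathcal S$ holds and $\theta\in W_k$, then $\theta\ne\theta_0$, and Theorem 3 forces $N([\theta_0,\theta])>k$. Apply Markov's inequality and Theorem 5 to this segment, and integrate with respect to $\pi$. ∎

## 5. Conclusions

For normalized convex mp-QP problems under Gaussian perturbation, the connected-graph theorem holds with polynomial bounds. Two prescribed parameter values are joined by a path of polynomial expected length. For a fixed number of parameters, the complete explicit solution has polynomial expected size. Both bounds are independent of the conditioning of the Hessian.

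Three restrictions should be kept in mind. First, the model perturbs every entry of $A$, $b$, $c$, $F$ and $H$, so it does not preserve the sparsity or stage structure of a particular MPC problem. Second, the endpoints in Corollary 6 are fixed before the perturbation, and we do not claim a polynomial bound on the diameter of the whole graph when the number of parameters grows. Third, the exponents have not been optimized, and the specialized shadow bounds remain sharper for linear programs with one parameter in the objective.
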